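# Recommendation Systems Without a Committee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recommendation algorithms of Drineas, Kerenidis and Raghavan ask a few users to rate every product. We determine the cost of removing this requirement when the preference matrix has rank at most $k$ and entries in $[0,1]$. Suppose that there are $n$ users and $n$ products, and that most users must be recommended a product within $\delta$ of their best. With one, two, three or four rounds of questions, the least possible burden on the busiest user is $n$, $n^{1/3}$, $n^{1/8}$ or $1$ questions respectively, up to factors polynomial in $k$, $1/\delta$ and $\log n$. The lower bounds hold even for a constant number of orthogonal 0/1 user types. Exact reconstruction of most rows behaves differently. If each user answers at most $L$ questions, where $\mathrm{poly}(k\log n)\le L\le n$, it takes $\Theta(\min\{\sqrt k,\ \log n/\log L\})$ rounds. With a committee, both tasks take two rounds.

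## 1. INTRODUCTION

Let $A$ be a hidden $m\times n$ matrix whose entry $A_{uj}$ is the utility of product $j$ to user $u$. A recommendation system reads a few entries by questioning users, and then proposes products to each of them. This can succeed when tastes are related, for instance when $A$ has small rank $k$.

Drineas, Kerenidis and Raghavan [8] gave a two-round scheme for users who fall into $k$ well-separated types. First a random *committee* of $O(k\log k)$ users rates all $n$ products. Then everyone answers a questionnaire of length $O(k)$. Their reconstruction algorithm for general matrices also reads complete rows. The average user does little work, but a committee member does a prohibitive amount, and this is the first difficulty raised in the conclusion of [8].

One would like to divide the committee's work among all users. But answers from different users can be combined only when we know how those users are related, and finding this out takes further rounds. We determine how many.

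### 1.1 Prior theoretical work

Awerbuch, Patt-Shamir, Peleg and Tuttle [4] removed the separation and gap assumptions of [8] for binary preferences, and gave an algorithm with no committee. Awerbuch *et al.* [2] and Alon *et al.* [1] showed how users with identical or similar binary tastes can learn their preference vectors at small individual cost. These protocols tolerate arbitrary outsiders, which ours do not. They are not designed for a fixed number of rounds or for general low rank matrices.

Krishnamurthy and Singh [12] complete a low rank matrix by testing its columns one at a time, and we use their test. Kelner *et al.* [11] avoid incoherence assumptions by giving up a few rows and columns; we likewise give up a few rows. Kacham and Woodruff [9] prove round lower bounds for recovering a matrix in the presence of noise from a limited total number of linear measurements. We know of no earlier tight tradeoff between rounds and questions per user for low rank matrices.

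The closest technical work concerns learning a partition of $n$ items into $k$ classes from pairwise queries. Black, Mazumdar and Saha [5] show that, for constant $k$ and $t$, deterministic $t$-round algorithms need $\Theta(n^{1+1/(2^t-1)})$ queries. Chakrabarty, Dudeja and Saulpic [6] show that randomized algorithms need $\Omega(n^{4/3}k^{2/3})$ queries in two rounds, but only $O(nk\log n)$ in three. Our exponent $1/3$ parallels these two-round bounds. In our problem, however, the partition need not be learned, and the total number of questions is no obstacle: two rounds already make it nearly linear.

Several tools are borrowed. Thinning by groups and pruning by a random sample come from parallel selection [15, 13] and from Clarkson [7]. We also use barycentric spanners [3]. Section 4 adapts the grow-or-prune argument of Karp, Upfal and Wigderson [10], and combines Shamir's secret sharing [14] with the standard cryptographic device of noise flooding.

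### 1.2 Our main results

The *load* of an algorithm is the largest number of questions it puts to one user. Define

$$\Lambda_1=n,\qquad \Lambda_2=\max\Big\{\frac nm,\Big(\frac{n^2}{m}\Big)^{1/3}\Big\},\qquad \Lambda_3=\max\Big\{\frac nm,\Big(\frac{n^4}{m^3}\Big)^{1/8}\Big\},$$

and $\Lambda_t=n/m$ for $t\ge4$.

In Section 3 we show that the optimal load for recommending in $t$ rounds, on matrices of rank at most $k$ with entries in $[0,1]$, is $1+\Lambda_t$. This is tight up to factors polynomial in $k$, the inverse accuracy parameters and $\log(mn)$. Below the threshold, lists of constant length serve only an $O(1/k)$ fraction of the users in the worst case. For $m=n$, a two-round scheme therefore cannot be rid of polynomially long questionnaires. A third round does not suffice either, but a fourth does.

In Section 4 we consider exact reconstruction of most rows of an $n\times n$ matrix of rank at most $k$. Here $t$ rounds require load $\Omega(n^{1/t-t/k})$, so no fixed number of rounds works for all ranks. For $\mathrm{poly}(k\log n)\le L\le n$, the optimal number of rounds at load $L$ is $\Theta(\min\{\sqrt k,\log n/\log L\})$.

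All lower bounds apply to randomized algorithms. We count questions only, and make no claim about running time.

## 2. PRELIMINARIES

### 2.1 Rounds, load and competitiveness

In each round an algorithm names a set of entries of $A$, depending on earlier answers, and receives their exact values. It knows $m$, $n$ and $k$. A *transcript* is the record of its questions and their answers.

DEFINITION 1. *An algorithm has* **load** *$L$ if, on every run, each user is asked about at most $L$ products over all rounds.*

DEFINITION 2. *Product $j$ is* **good** *for user $u$ if $A_{uj}\ge\max_iA_{ui}-\delta$. The algorithm outputs a list of $r$ products for each user, and she is* **served** *if her list contains a good product. The algorithm is* **$f$-competitive** *on a class of matrices if, on each of them, it serves at least $fm$ users in expectation.*

This follows [8], except that we compare with the best product and measure $\delta\in(0,1)$ on the rating scale $[0,1]$. We return to these conventions at the end of Section 3.2.

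### 2.2 Surveys

We write $a_j$ for the $j$-th column of $A$. For $x,y\in\mathbb R^m$ we put $\langle x,y\rangle=\frac1m\sum_ux_uy_u$ and $\|x\|^2=\langle x,x\rangle$.

Our algorithms have an error parameter $\epsilon\le1/2$. "With high probability" means with failure probability at most $(\epsilon/mn)^c$, for any desired constant $c$. The notation $\tilde O$ hides factors polynomial in $k$, $1/\delta$, $1/\epsilon$ and $\log(mn)$.

A *survey* of a set of products draws $s$ users, independently and uniformly, and asks each about the whole set. By a Chernoff bound, $N$ independent surveys of at most $b$ products each produce load

$$O\big(b\,(Ns/m+\log(mn/\epsilon))\big) \tag{1}$$

with high probability. Our algorithms abort if they are about to exceed their stated load.

## 3. RECOMMENDING IN FEW ROUNDS

We reduce the lower bound to counting certain pairs of questions (Section 3.1), and then count them (Section 3.2). Section 3.3 gives matching algorithms.

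### 3.1 Hiding a few products

Give each user an independent uniform *type* in $[k]=\{1,\dots,k\}$, and give each product a *label* in $[k]$. Let $A_{uj}=1$ if the type of $u$ equals the label of $j$, and $A_{uj}=0$ otherwise. There are at most $k$ distinct rows, and they have disjoint supports.

Fix a deterministic algorithm with $t$ rounds and load $L$. The labels partition the products asked of any one user into classes. We use the following observation twice.

(∗) *The probability of a transcript depends on the labels only through these partitions.*

Indeed, for a transcript consistent with the algorithm, this probability is a product over users. A user with $c$ classes contributes $1-c/k$ if all her answers are 0. She contributes $1/k$ if she answers 1 on exactly one whole class and 0 elsewhere. Otherwise she contributes 0.

A *base labeling* uses only the labels $1,\dots,h$, where $h<k$. Let $H$ be the set of products with label $h$, and suppose that $|H|\ge k$. Choose distinct products $J_{h+1},\dots,J_k$ uniformly from $H$. The *planted labeling* gives $J_i$ the label $i$ and leaves the rest unchanged. For a user of type $i>h$, the only good product is then $J_i$.

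Call $j\in H$ *paired* if, in the first $t-1$ rounds, some user is asked about both $j$ and another product of $H$. Let $Z$ be the number of paired products when the algorithm runs on the base labeling.

LEMMA 1. *Fix a base labeling with $|H|\ge k$. Under the planted labeling, the expected fraction of users served is at most*

$$\frac{h+r}{k}+\frac{k\,(E(Z)+L)}{|H|}.$$

Proof: Let $T$ be the transcript of the first $t-1$ rounds. Compare the planted experiment with the base experiment, in which $J=(J_i)$ is drawn but no label is changed.

If no $J_i$ is paired in $T$, both labelings induce the same partitions. By (∗), such a pair $(J,T)$ has the same probability in both experiments. In the base experiment $J$ is independent of $T$, so some $J_i$ is paired with probability at most $kE(Z)/|H|$. This bounds the total variation distance between the two laws of $(J,T)$.

Now $T$ determines the questions of all $t$ rounds. A given user $u$ is thus asked about some $J_i$ with probability at most $kL/|H|$ in the base experiment, and at most $k(E(Z)+L)/|H|$ in the planted one.

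Finally, fix $J$ and the types of the other users. Suppose that, for some type of $u$ greater than $h$, she is asked about no $J_i$. Then all her answers are 0, and the run is the same for every type of $u$ greater than $h$. Her list serves at most $r$ of these types. We concede the $h$ remaining types. □

### 3.2 The lower bound

THEOREM 1. *Let $k\ge6$. No $t$-round algorithm with load $1\le L\le\Lambda_t/(7k^2)$ is better than $\frac{r+5}{k}$-competitive, even on 0/1 matrices with at most $k$ distinct rows, these having disjoint supports.*

Proof: It suffices to give a distribution on matrices that defeats every deterministic algorithm. Put $\theta=1/(7k^2)$ and $W=mL^2$. Then $L\le\theta n$, and in any run at most $W$ ordered pairs of products are asked of a common user.

We draw the base labels independently, with $\Pr[\text{label}\ge d]=\rho_d$, where $1=\rho_1\ge\dots\ge\rho_h$. We then plant, provided that $|H|\ge k$. Let $\mu=n\rho_h=E(|H|)$. We will choose $h\le4$, the $\rho_d$, and a set $\mathcal B$ of exceptional base labelings so that

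$$\mu\ge L/\theta,\qquad \Pr[\mathcal B]\le\theta,\qquad E(Z\cdot\mathbf 1_{\neg\mathcal B})\le2\theta\mu. \tag{2}$$

This is enough. By Chebyshev's inequality, $|H|\ge\mu/2\ge k$ except with probability $4/\mu\le4\theta$. Lemma 1 then bounds the fraction served by

$$\frac{r+4}{k}+5\theta+\frac{k\cdot3\theta\mu}{\mu/2}\le\frac{r+4}{k}+7k\theta=\frac{r+5}k .$$

One of the following three cases applies.

*Case 1: $t=1$ or $mL\le\theta n$.* Take $h=1$ and $\mathcal B=\emptyset$, so that $\mu=n$. If $t=1$ then $Z=0$. Otherwise $Z\le mL\le\theta\mu$.

*Case 2: $t=2$ and $mL^3\le\theta^3n^2$.* Take $h=2$, $\rho_2=L/(\theta n)$ and $\mathcal B=\emptyset$. The first round does not depend on the labels, so

$$E(Z)\le W\rho_2^2=\mu\cdot\frac{mL^3}{\theta n^2}\le\theta\mu .$$

*Case 3: $t=3$, $mL>\theta n$ and $m^3L^8\le\theta^8n^4$.* Take $h=4$ and

$$\rho_2=\frac{\theta n}{W},\qquad\rho_3=\frac{\theta^2n}{WL},\qquad\rho_4=\frac{L}{\theta n}.$$

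These are admissible, since $\rho_2<1$, $\rho_3/\rho_2=\theta/L$, and $\rho_4/\rho_3=mL^4/(\theta^3n^2)\le\theta$.

Labels 2 and 3 play different roles. After one round, a typical member of $H$ is still hidden among the products of label 2. A few members may have been separated from those, but they remain hidden among the products of label 3. The next lemma makes this precise.

LEMMA 2. *For $t=3$ and $h=4$, there is a set $\mathcal B$ of base labelings with $\Pr[\mathcal B]\le W\rho_3\rho_4$ and*

$$E(Z\cdot\mathbf 1_{\neg\mathcal B})\le W\rho_2\rho_4+\frac{W\rho_4^2}{\rho_2\rho_3}.$$

Proof: Call two distinct products *adjacent* if some user is asked about both in round 1. This relation is fixed in advance. Let $X_d$ be the set of products with label at least $d$. Let $D_d$ be the set of members of $X_d$ that are adjacent to a member of $X_d$.

Let $\mathcal B$ be the event $H\cap D_3\ne\emptyset$. Summing over ordered adjacent pairs gives

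$$\Pr[\mathcal B]\le W\rho_3\rho_4,\qquad E(|H\cap D_2|)\le W\rho_2\rho_4 .$$

Reveal $X_2$, which determines $D_2$. Next reveal $X_3\cap D_2$, which determines $D_3$. Finally reveal $H\cap D_3$. Call this information $F$. It determines whether $\mathcal B$ holds.

Each value of $F$ imposes a separate condition on each label, so the labels are independent given $F$. Outside $\mathcal B$, the conditional probability that a product belongs to $H$ is

- $\rho_4/\rho_2$ if it lies in $X_2\setminus D_2$;
- $\rho_4/\rho_3$ if it lies in $(X_3\cap D_2)\setminus D_3$;
- zero otherwise.

Moreover, $F$ determines which adjacent products have equal labels. To see this, note that two adjacent members of $X_2$ lie in $D_2$, so we know whether each is in $X_3$. If both are, they lie in $D_3$, so we know whether each is in $H$. By (∗), further conditioning on the transcript of round 1 leaves the law of the labels unchanged.

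That transcript fixes the at most $W$ ordered pairs asked of a common user in rounds 1 and 2. Each such pair $(j,j')$ has $j\in H\setminus D_2$ and $j'\in H$ with conditional probability at most $(\rho_4/\rho_2)(\rho_4/\rho_3)$. Every paired product either arises in this way or lies in $H\cap D_2$. □

With our parameters, $\mu=L/\theta$, $W\rho_3\rho_4=\theta$, $W\rho_2\rho_4=\theta\mu$, and

$$\frac{W\rho_4^2}{\rho_2\rho_3}=\mu\cdot\frac{m^3L^8}{\theta^4n^4}\le\theta\mu .$$

This establishes (2) and proves Theorem 1. □

We comment on the conventions of [8]. There, a good product is defined relative to the $r$-th best. Repeating each product $r$ times transfers Theorem 1 to that definition, for matrices with $rn$ columns.

Also, the rows in [8] have a common length. We can arrange this, at the price of orthogonality, by replacing each entry 1 with $(1,0,0,0)$ and each entry 0 with $(\frac12,\frac12,\frac12,\frac12)$. The bound then holds whenever $\delta$ is less than half the largest entry. We claim no bound if the rows are scaled to unit length while $\delta$ stays constant, since every product is then good for a user whose utility is widely spread.

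### 3.3 Matching algorithms

The plan is to find a few products whose columns approximately span all the others. The last round asks every user about these.

THEOREM 2. *For $t\in\{1,2,3,4\}$ there is a $t$-round algorithm with load $\tilde O(1+\Lambda_t)$ and the following guarantee. For every $A\in[0,1]^{m\times n}$ of rank at most $k$, with probability at least $1-\epsilon$, its output $\hat A$ satisfies $\max_j|\hat A_{uj}-A_{uj}|\le\delta/2$ for all but $\epsilon m$ users. Recommending the top entry of each row of $\hat A$ is therefore $(1-2\epsilon)$-competitive.*

Proof: For $t=1$, ask everything. Otherwise let $\ell=\lceil\Lambda_t\rceil$ and $W=m\ell^2$. Note that $\ell\le n\le m\ell\le W$. Put

$$\eta=\frac{\delta\sqrt\epsilon}{14k^{5/2}},\qquad\gamma=\frac{\eta^2}{(1+k^2)^2}.$$

We use surveys of $s=O(\gamma^{-2}\log(mn/\epsilon))$ users. By Hoeffding's inequality, with high probability every survey estimates all inner products among its columns to within $\gamma$. We assume this from now on. Given estimates for all pairs in $Q\cup\{j\}$, we can estimate $\|a_j-\sum_{i\in Q}w_ia_i\|^2$ to within $\eta^2$, for all $w$ with $\|w\|_1\le k^2$.

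Say that $Q$ *$(K,\xi)$-represents* $j$ if $\|a_j-\sum_{i\in Q}w_ia_i\|\le\xi$ for some $w$ with $\|w\|_1\le K$. Representations compose by substitution. If $Q'$ $(K',\xi')$-represents $j$, and $Q$ $(K,\xi)$-represents each member of $Q'$, then $Q$ $(KK',\xi'+K'\xi)$-represents $j$.

LEMMA 3. *Given estimates for all pairs in a nonempty set $X$, we can find $Q\subseteq X$ with $1\le|Q|\le k$, and coefficients by which $Q$ $(k,2\eta)$-represents every member of $X$.*

Proof: Among the columns of $X$, consider a basis of their span of maximum volume (or any one column, if all vanish). By Cramer's rule it expresses every column of $X$ with coefficients in $[-1,1]$. Hence there are a set $Q$ and coefficient vectors of 1-norm at most $k$ whose estimated squared residuals are all at most $\eta^2$. Take any such choice. Its true squared residuals are at most $2\eta^2$. □

We call this step *reducing* $X$. Say that $Q$ *covers* $j$ if it $(k^2,4k\eta)$-represents $j$. The result of two successive reductions covers the original set.

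LEMMA 4. *Let $S$ consist of $\sigma$ independent uniform products. With high probability, every set of at most $k$ products that covers all of $S$ covers all but $\tilde O(n/\sigma)$ products.*

Proof: A fixed set that leaves $x$ products uncovered covers $S$ with probability at most $e^{-x\sigma/n}$. There are at most $(n+1)^k$ sets. □

The algorithms are built from three operations.

*Compare $X$ with $Y$.* Cut both sets into blocks of $\ell$ products, the last block possibly smaller. Survey the union of each block of $X$ with each block of $Y$. This takes at most $|X||Y|/\ell^2+2m+1$ surveys. By (1), the load is $\tilde O(\ell)$ whenever $|X||Y|=\tilde O(W)$.

*Thin $X$.* Cut $X$ into groups of size $g=\lceil W/|X|\rceil\ge\ell$, the last possibly smaller. Compare each group with itself, reduce it, and return the union of the results. The output has at most $k(|X|^2/W+1)$ members. Since $|X|g\le2W$, there are $O(m)$ surveys and the load is $\tilde O(\ell)$.

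*Screen $X$ against $Q$.* This uses estimates already obtained. Discard $j\in X$ if some $w$ with $\|w\|_1\le k^2$ gives an estimated squared residual of at most $(16k^2+1)\eta^2$. Every product covered by $Q$ is discarded. Every discarded product is $(k^2,5k\eta)$-represented by $Q$, with known coefficients.

**Two rounds:**

1. Thin $[n]$, obtaining $X$.
2. Ask everyone about $X$.

Here $n^2\le m\ell^3$, so $|X|\le k(\ell+1)$.

**Three rounds:**

1. Draw a sample $S$ of $\lceil n/\ell\rceil$ products. Thin $[n]$, obtaining $X$. Thin $S$, obtaining $Y$.
2. Compare $X\cup Y$ with $Y$. Reduce $Y$ to $Q$. Screen $X$ against $Q$, and let $R$ be what remains.
3. Ask everyone about $Q\cup R$.

Here $n^4\le m^3\ell^8=\ell^2W^3$ and $n\le W$. Therefore

$$|X\cup Y|\,|Y|=\tilde O\Big(\Big(\frac{n^2}{W}+1\Big)\Big(\frac{n^2}{\ell^2W}+1\Big)\Big)=\tilde O(W),$$

as round 2 requires. Since $Q$ covers $S$, Lemma 4 gives $|R|=\tilde O(\ell)$.

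**Four rounds:**

1. Draw a sample $S$ of $\lceil\sqrt n\rceil$ products, compare it with itself, and reduce it to $Q$.
2. Compare $[n]$ with $Q$. Screen $[n]$ against $Q$, and let $R$ be what remains.
3. Compare $R$ with itself and reduce it to $Q'$ (empty if $R$ is).
4. Ask everyone about $Q\cup Q'$.

Lemma 4 gives $|R|=\tilde O(\sqrt n)$. Each comparison thus involves $\tilde O(n)=\tilde O(W)$ pairs.

In all three algorithms, the final set $(k^3,7k^2\eta)$-represents every product with known coefficients. Its columns are fully known after the last round. Let $\hat a_j$ be the resulting approximation to $a_j$, and let $e_j=a_j-\hat a_j$.

All the $e_j$ lie in the column space of $A$. Take an orthonormal basis $\phi_1,\phi_2,\dots$ of that space, and put $\kappa(u)=\sum_i\phi_i(u)^2$. The average of $\kappa$ is at most $k$, so $\kappa(u)\le k/\epsilon$ for all but $\epsilon m$ users. For these users and every $j$, the Cauchy–Schwarz inequality gives

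$$|e_j(u)|\le\|e_j\|\sqrt{\kappa(u)}\le7k^2\eta\sqrt{k/\epsilon}=\delta/2 .$$

□

## 4. RECONSTRUCTING $A$ EXACTLY

In this section $m=n$. Theorem 2 needs only statistics of pairs of columns, at a cost polynomial in $1/\delta$. Exact linear dependence is harder to detect, because it may become visible only when one user rates many of the right products.

### 4.1 The lower bound

We hide a sequence of ever smaller perturbations on a nested sequence of ever smaller sets. Each perturbation masks all later ones until some user is asked about more than $q\approx k/t$ products in its set.

THEOREM 3. *For every $t$-round algorithm with load $1\le L\le\frac1{60}\,n^{1/t-t/k}$, there is a matrix $A\in[0,1]^{n\times n}$ of rank at most $k$ on which the expected fraction of rows recovered to entrywise accuracy $n^{-7k}$ is less than $1/5$.*

Proof: Again we give a distribution and fix a deterministic algorithm. The hypothesis implies $n\ge60^t$ and $t^2<k$. Put

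$$q=\lfloor k/t\rfloor\ge t,\qquad p=(3/n)^{1/t},\qquad\eta=n^{-6q}.$$

Note that $Lp\le n^{-t/k}/20$.

Let $X_0=[n]$. For $d=1,\dots,t$, form $X_d$ by keeping each member of $X_{d-1}$ independently with probability $p$. For each user $u$ and each $d$, let $P_{u,d}$ be a polynomial of degree less than $q$. All coefficients are independent and uniform in $[0,1]$. Define

$$A^{[d]}_{uj}=\sum_{i=1}^d\eta^i\,\mathbf 1[j\in X_i]\,P_{u,i}(j/n),\qquad A=A^{[t]}.$$

Then $A$ has rank at most $tq\le k$, and its entries lie in $[0,2q\eta]\subseteq[0,1]$.

Call a $d$-round transcript *light* if no user is asked about more than $q$ members of $X_d$.

LEMMA 5. *Fix $X_1,\dots,X_t$. For any set $\mathcal T$ of light $d$-round transcripts, the probabilities of $\mathcal T$ under $A$ and under $A^{[d]}$ differ by at most $\zeta=16/n^4$.*

Proof: The rows are independent, and we replace those of $A$ by those of $A^{[d]}$ one at a time. Consider row $u$, and fix $S\subseteq X_d$ with $|S|\le q$. Let $\mathcal T_S$ be the event that the transcript is in $\mathcal T$ and that $S$ is exactly the part of $X_d$ asked of $u$. This event depends on row $u$ only through its entries in $S$ and its entries outside $X_d$.

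Condition on all polynomials except $P_{u,d}$. Outside $X_d$, the two versions of row $u$ are now fixed and equal. For $j\in S$,

$$A_{uj}=A^{[d-1]}_{uj}+\eta^d\big(P_{u,d}(j/n)+\xi_j\big),$$

where the $\xi_j$ are fixed numbers in $[0,2q\eta]$. The entry of $A^{[d]}$ is the same expression with $\xi_j=0$.

Interpolate the values $\xi_j$ at the points $j/n$, $j\in S$, by a polynomial of degree less than $q$. Each Lagrange basis polynomial is a product of at most $q-1$ linear factors, and the coefficients of each factor have 1-norm at most $2n$. So the coefficient vector $v$ of the interpolant satisfies $\|v\|_1\le2q^2(2n)^{q-1}\eta$.

On $S$, adding $\xi$ has the same effect as translating the coefficients of $P_{u,d}$ by $v$. This translation moves the uniform distribution on $[0,1]^q$ by at most $\|v\|_1$ in total variation. Hence $\Pr[\mathcal T_S]$ changes by at most $\|v\|_1$.

Summing over at most $(2n)^q$ sets $S$ and $n$ users gives $q^2(2n)^{2q}\eta\le(16/n^4)^q\le\zeta$. □

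Let $\Delta_d$ be the total variation distance between the laws, under $A$ and under $A^{[d]}$, of the sets $X_1,\dots,X_t$ together with the $d$-round transcript. Thus $\Delta_0=0$.

LEMMA 6. *For $1\le d\le t$, $\ \Delta_d\le\Delta_{d-1}+20^{-(q+1)}+\zeta$.*

Proof: The questions of the first $d$ rounds are determined by the transcript of the first $d-1$. Run the algorithm on $A^{[d-1]}$, and condition on $X_1,\dots,X_{d-1}$ and the polynomials. These questions are then fixed, while products enter $X_d$ independently with probability at most $p$. Since $q+1>k/t$, lightness fails with probability at most

$$n(Lp)^{q+1}\le20^{-(q+1)}.$$

Under $A$ it therefore fails with probability at most $20^{-(q+1)}+\Delta_{d-1}$. Split any event into its light part and the rest, and apply Lemma 5 to the light part. The event's probability under $A$ exceeds that under $A^{[d]}$ by at most the claimed amount. □

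It follows that $\Delta_{t-1}\le t(20^{-(t+1)}+\zeta)<0.01$.

Fix a user $u$. Under $A^{[t-1]}$, she is asked about a member of $X_t$ during the $t$ rounds with probability at most $Lp\le0.05$. This event is determined by $X_t$ and the first $t-1$ rounds, so under $A$ its probability is at most $0.06$. Also $\Pr[X_t=\emptyset]=(1-3/n)^n<0.05$.

Now condition on everything except the constant coefficient $z$ of $P_{u,t}$, and suppose that $X_t$ contains a product $j$. If $u$ is asked about no member of $X_t$ for some value of $z$, then the run is the same for all $z$. But $A_{uj}$ is uniform on an interval of length $\eta^t$. The output is thus within $\eta^t/100$ of it with probability at most $0.02$.

Since $\eta^t/100\ge n^{-7k}$, row $u$ is recovered to the stated accuracy with probability at most $0.13$. □

These matrices are ill-conditioned, and the accuracy demanded is high. Theorem 2 shows that no such result holds at constant accuracy.

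### 4.2 A matching algorithm

THEOREM 4. *There is an absolute constant $C$ with the following property. If $n\ge2$, $\epsilon\le1/2$ and $(k\log_2 n/\epsilon)^C\le L\le n$, there is an algorithm with load $L$ and $O(\min\{\sqrt k,\log n/\log L\})$ rounds that, on every real $n\times n$ matrix of rank at most $k$, recovers all but $\epsilon n$ rows exactly with probability at least $1-2/n$.*

Proof: We first show that the linear relations seen in surveys are all valid on one large set of users.

LEMMA 7. *There is a set $U$ of at least $(1-\epsilon)n$ users, depending only on $A$, such that the following holds with high probability for $s=O(k(k+\log n)/\epsilon)$ random users. Every linear relation among the columns that holds on these users holds on $U$.*

Proof: Start with all users in $U$. While some vector $Ax$ has between 1 and $\epsilon n/k$ nonzero coordinates in $U$, delete those users. Each deletion lowers the rank of the submatrix $A_U$, so there are at most $k$ deletions.

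Now draw users one at a time. Suppose that the rows drawn from $U$ do not yet span the row space of $A_U$. Then some $x$ is orthogonal to them and has $A_Ux\ne0$. More than $\epsilon n/k$ users of $U$ have $(Ax)_u\ne0$, and drawing any of them enlarges the span. At most $k$ such successes are needed, so a Chernoff bound finishes the proof. □

We use surveys of this size. Except with probability $1/n$, all of them satisfy Lemma 7 and the load bound (1) holds in every round. It then suffices to express every column, on $U$, in terms of a small set of columns, and to ask everyone about that set. We give two methods.

**The block algorithm.** Given $t$, let $b=\lceil2kn^{1/t}\rceil$. While more than $b$ products remain, cut them into blocks of size $b$ (the last possibly smaller) and survey each block. Keep at most $k$ columns that span the block on the surveyed users.

One round reduces $N$ products to at most $k\lceil N/b\rceil\le Nn^{-1/t}$. So $t$ rounds suffice, including the final one, and the load is $O(tbs)$. For $t=\lceil2\log n/\log L\rceil$ we have $n^{1/t}\le\sqrt L$, and the load is at most $L$ if $C$ is large.

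It remains to treat the case $\sqrt k<\log n/\log L$. Put $q=\lceil\sqrt k\rceil$ and $\sigma=\lfloor n^{1/q}\rfloor$. Then $n^{1/(2q)}\ge L^{1/4}\ge8q$, and hence

$$q/\sigma\le\tfrac14\,n^{-1/(2q)}. \tag{3}$$

To *test $j$ against $B$*, survey $B\cup\{j\}$ with fresh users. The test *passes* if, on those users, $a_j$ is a combination of the columns of $B$. A pass yields an expression valid on $U$. A failure proves that $a_j$ is outside the span of the full columns of $B$.

**The tree algorithm.** Start with $B=\emptyset$ and $R=[n]$. Repeat the following two-round phase $5q$ times, doing nothing once $R$ is empty.

1. Take a complete $\sigma$-ary tree of depth $q$, and place an independent uniform member of $R$ at each node other than the root. In parallel, test the product at each such node against $B$ together with the products at its proper ancestors. Then walk down from the root, moving to the first child whose test failed for as long as there is one. Add the products on this walk to $B$.
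2. Test every $j\in R$ against $B$, and delete from $R$ those that pass.

Finally, ask everyone about $B$.

The columns of $B$ stay linearly independent, so $|B|\le k$. Each round has at most $2n$ surveys of at most $k+q$ products. There are $10q+1$ rounds, and the load is $O(qks)\le L$. We must show that $R$ ends up empty.

Call a phase *long* if its walk reaches depth $q$, and *short* otherwise; idle phases count as short. At most $k/q\le q$ phases are long, so at least $4q$ are short.

Condition on the state at the start of a phase, and let $R'$ be the value of $R$ at its end. Suppose that the walk reaches an internal node $v$. Let $\varphi$ be the probability that a uniform member of $R$ fails a test against $B$ together with the products on the path to $v$, including that at $v$.

The children of $v$ have fresh products and fresh users, so the walk stops at $v$ with probability $(1-\varphi)^\sigma$. If it does, $R'$ has expected size $\varphi|R|$. Since $\varphi(1-\varphi)^\sigma\le1/\sigma$, summing over the $q$ possible depths gives

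$$E(|R'|\cdot\mathbf 1_{\text{short}})\le(q/\sigma)\,|R| .$$

Let $N$ count the short phases so far. Since also $|R'|\le|R|$ in a long phase, the expectation of $|R|(\sigma/q)^N$ at most doubles in each phase. At the end $N\ge4q$, so Markov's inequality and (3) give

$$\Pr[R\ne\emptyset]\le n\,2^{5q}(q/\sigma)^{4q}\le1/n .$$

□

COROLLARY 1. *For $(4k\log_2 n)^C\le L\le n$, the number of rounds needed at load $L$ to recover exactly, in expectation, half the rows of every $n\times n$ matrix of rank at most $k$ is*

$$\Theta\big(\min\{\sqrt k,\ \log n/\log L\}\big).$$

Proof: The upper bound is Theorem 4 with $\epsilon=1/4$. Conversely, if $t\le\sqrt{k/2}$ then $1/t-t/k\ge1/(2t)$. Theorem 3 then forces $60L>n^{1/(2t)}$, that is, $t=\Omega(\log n/\log L)$. □

By contrast, Lemma 7 shows that a committee of $s$ users, followed by a questionnaire of $k$ products, recovers all but $\epsilon n$ rows in two rounds with high probability. The additional rounds in Corollary 1 are entirely the cost of sharing the committee's work.

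## 5. CONCLUSIONS AND OPEN PROBLEMS

For square matrices of low rank, the committee of [8] can be replaced by short questionnaires for everyone. The price is exactly two additional rounds for recommendation at constant accuracy. For exact reconstruction it is $\Theta(\sqrt k)$ rounds when $n$ is large.

Two questions remain. First, finding each user's *exactly* best product lies between our two tasks. Theorem 3 does not apply to it, since its hidden perturbations need not change the best product. We do not know whether a number of rounds independent of $k$ suffices.

Second, our algorithms assume rank at most $k$, whereas [8] also treats matrices that are only close to low rank. Our lower bounds apply to that larger class, but the optimal loads there may be higher.

## 6. REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar and B. Patt-Shamir. Tell me who I am: an interactive recommendation system. *Proc. SPAA*, 2006.

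[2] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir and M. Tuttle. Collaborate with strangers to find own preferences. *Theory of Computing Systems*, 42, 2008.

[3] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *Proc. STOC*, 2004.

[4] B. Awerbuch, B. Patt-Shamir, D. Peleg and M. Tuttle. Improved recommendation systems. *Proc. SODA*, 2005.

[5] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

[6] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

[7] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[8] P. Drineas, I. Kerenidis and P. Raghavan. Competitive recommendation systems. *Proc. STOC*, 2002.

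[9] P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[10] R. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.

[11] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. *Proc. FOCS*, 2023.

[12] A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.

[13] R. Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM Journal on Computing*, 14, 1985.

[14] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

[15] L. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4, 1975.
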